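# A short proof of asymptotic normality for recursive local polynomial regression on weakly dependent data streams

Claude

*Autonomous unpublished manuscript*

**Abstract** Amiri and Thiam established a central limit theorem for recursive local polynomial regression of order $p$ in dimension $d$, when the data arrive in windows of eventually constant width. We give a short proof of this theorem. It rests on one elementary comparison with independent data, uses no blocking, and never computes the variance of a dependent sum. We assume a bandwidth $h_n\sim cn^{-\nu}$ with $0<\nu<1/\max(d,2p+1)$, weak dependence coefficients decaying faster than every power, bounded conditional densities, a square integrable response, and regularity of the kernel and of the model near the point of estimation. Weak dependence is required only for functions of one observation per window.

## 1 Introduction

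When observations arrive too quickly to be stored, a regression estimator has to be updated as each batch is received. Local polynomial fitting allows this if every batch keeps the bandwidth assigned to it on arrival. The resulting estimator is a function of kernel sums whose terms are dependent, unbounded and unequally weighted.

Under mixing conditions, asymptotic normality was obtained by Roussas and Tran (1992) for recursive kernel regression and by Masry (1996) for multivariate local polynomial fitting. Vilar and Vilar (2000) studied recursive local polynomial fitting for dependent data. Amiri and Thiam (2018), hereafter AT, treated multivariate streams of windows under weak dependence in the sense of Doukhan and Louhichi (1999). Their main result, Theorem 3.3, is the only one we know for this model. Its proof truncates the responses, expands the covariances of the truncated and residual sums, and then applies Bernstein's big and small blocks.

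Blocks can be avoided in related problems by the Lindeberg method; see Coulon-Prieur and Doukhan (2000) and Neumann (2013). The shortest such argument known to us, and the closest to ours, is that of Bardet et al. (2008, Lemma 3 and Proposition 4.2). They bound the error in the characteristic function by a sum of covariances between past and present, and apply the bound to a non-recursive density estimator, whose summands are bounded. The telescoping in Lemma 4.1 below, and its separation of the recent from the remote past, follow their approach. These results do not directly give the theorem of AT. Applied to a stream, they need covariance inequalities for functions of whole windows, which the definition in AT does not provide (Remark 3.3).

In this paper we prove the theorem of AT under Assumptions (H1)–(H6) below, which are weaker than the conditions used there. Three observations keep the proof short.

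1. The responses need to be clipped only inside exponentials of modulus one. Clipping at level $n$ then costs one application of Markov's inequality, and nothing has to be recentred.
2. The lemma that compares characteristic functions also gives every law of large numbers that we need. No covariance expansion or higher moment estimate is required.
3. Choosing one observation at random in each window, and rescaling, asymptotically adds a Gaussian noise to the statistic. The corresponding factor can be cancelled from the characteristic function.

The third step is needed only for windows of width greater than one. It adapts an idea of McLeish (1974), who compared the exponential of a sum with a product corrected by the sum of squares.

## 2 Local polynomial fitting from a stream of windows

### 2.1 The model

At time $t=1,2,\dots$ we receive a window of $N_t\ge 1$ observations $W_{tj}=(X_{tj},Y_{tj})$, $1\le j\le N_t$. Each has the law of $W=(X,Y)\in\mathbb R^d\times\mathbb R$. Let $N^{(n)}=N_1+\dots+N_n$, let $f$ be the density of $X$, and put

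$$r(u)=\mathbb E(Y\mid X=u),\qquad \sigma^2(u)=\operatorname{Var}(Y\mid X=u).$$

A point $x\in\mathbb R^d$ and an order $p\ge0$ are fixed throughout.

### 2.2 The recursive estimator

We use standard notation for multi-indices $k,l\in\mathbb N^d$. Given a kernel $K$ and positive bandwidths $h_t$, set

$$P(u)=(u^k)_{|k|\le p},\qquad H_n=\operatorname{diag}\big(h_n^{|k|}\big)_{|k|\le p},\qquad K_t(u)=\frac1{h_t^{d}}K\Big(\frac{u-x}{h_t}\Big).$$

Write $\sum_{t,j}$ for the sum over $t\le n$ and $j\le N_t$, and define

$$S_n=\frac1{N^{(n)}}\sum_{t,j}K_t(X_{tj})P(X_{tj}-x)P(X_{tj}-x)^{\mathsf T},\qquad T_n=\frac1{N^{(n)}}\sum_{t,j}K_t(X_{tj})P(X_{tj}-x)Y_{tj}.$$

The estimator of $\beta=(\beta_k)_{|k|\le p}$, where $\beta_k=\partial^kr(x)/k!$, is $\widehat\beta_n=S_n^{-1}T_n$. It is defined arbitrarily if $S_n$ is singular. Its fluctuations are governed by

$$T_n^*=\frac1{N^{(n)}}\sum_{t,j}K_t(X_{tj})P(X_{tj}-x)\big[Y_{tj}-r(X_{tj})\big].$$

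## 3 Asymptotic normality as the number of windows grows

### 3.1 Assumptions and main results

Let $\mathcal L(g)$ denote the Lipschitz constant of $g$ for the $\ell^1$ norm.

**(H1)** $N_t\to\kappa$. Thus $\kappa$ is a positive integer and $N_t=\kappa$ for large $t$.

**(H2)** $K$ is Lipschitz and has compact support.

**(H3)** $n^\nu h_n\to c\in(0,\infty)$, where $0<\nu<1/\max(d,2p+1)$.

**(H4)** There is a sequence $(\epsilon_m)_{m\ge1}$, with $m^a\epsilon_m\to0$ for every $a>0$, such that

$$\big|\operatorname{Cov}\big(g_0(W_{s_1j_1},\dots,W_{s_qj_q}),\,g_1(W_{tj})\big)\big|\le q\,\mathcal L(g_0)\mathcal L(g_1)\,\epsilon_m$$

whenever $s_1<\dots<s_q\le t-m$, for all positions $j_1,\dots,j_q,j$ in the respective windows and all bounded real Lipschitz functions $g_0,g_1$.

**(H5)** The conditional density of $X$ given $Y$ is bounded. The conditional densities of $(X_{sj},X_{t\ell})$ given $(Y_{sj},Y_{t\ell})$ are bounded, uniformly over $(s,j)\ne(t,\ell)$.

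**(H6)** $\mathbb EY^2<\infty$, the functions $f$ and $\sigma^2$ are continuous at $x$, and $r$ is Lipschitz near $x$.

For $\nu a<1$ put $\theta_a=1/(1-\nu a)$. Let $\mu_k=\int v^kK(v)\,dv$ and $\gamma_k=\int v^kK^2(v)\,dv$, and define

$$\widetilde V=\big(\theta_{|k+l|-d}\,\gamma_{k+l}\big)_{|k|,|l|\le p},\qquad B=\big(\theta_{|k+l|}\,\mu_{k+l}\big)_{|k|,|l|\le p},\qquad A=\big(\theta_{|k+l|}\,\mu_{k+l}\big)_{|k|\le p,\ |l|=p+1}.$$

**Theorem 3.1** *Under (H1)–(H6),*

$$\sqrt{nh_n^d}\,H_n^{-1}T_n^*\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{\sigma^2(x)f(x)}{\kappa}\,\widetilde V\Big).$$

**Corollary 3.1** *Assume (H1)–(H6) with $\nu\ge1/(d+2p+2)$. Suppose also that $r$ is $p+1$ times differentiable at $x$, that $f(x)>0$, and that $B$ is invertible. Then, with $b_{p+1}=(\beta_l)_{|l|=p+1}$,*

$$\sqrt{nh_n^d}\,\Big[H_n(\widehat\beta_n-\beta)-h_n^{p+1}B^{-1}Ab_{p+1}\Big]\xrightarrow{\ \mathcal D\ }\mathcal N\Big(0,\ \frac{\sigma^2(x)}{\kappa f(x)}\,B^{-1}\widetilde VB^{-1}\Big).$$

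The matrix $B$ is invertible if $K\ge0$ and $K\not\equiv0$, since $\lambda^{\mathsf T}B\lambda=\int_0^1\!\int\big(\lambda^{\mathsf T}P(s^{-\nu}v)\big)^2K(v)\,dv\,ds$.

### 3.2 Comparison with the original statements

**Remark 3.1** Theorem 3.1 contains Theorem 3.3 of AT.

- Their (A1), (A2) and (A7) give (H1), (H2) and (H5).
- Their (A11)(ii) is (H3) on the smaller range $\nu<2/(5d+12p+8)$. By (1) below, our $\theta_a$ are the limits in their (A3)(ii).
- Their (A4), with the exponential rate assumed in their theorem, gives (H4).
- Either alternative in their (A8) gives $\mathbb EY^2<\infty$, and their (A9) gives the continuity of $\sigma^2$.

The rest of (H6) is not in their numbered list but belongs to their working assumptions. Continuity of $f$ is assumed in their Lemma 5.1, and a local bound on the gradient of $r$ is used in their display (48). For $p\ge1$, that bound already follows from their standing assumption that $r$ is $p+1$ times differentiable at $x$.

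We do not need their (A10), nor the exponential moment used in their Lemmas 5.3 and 5.4. Their second moment expansions (Theorems 3.1 and 3.2) are neither used nor reproved here.

**Remark 3.2** We have corrected evident misprints. The entry of $H_n$ indexed by $k$ must be $h_n^{|k|}$, as in the proofs of AT, and the entries of $B$ in the limit law must not be squared. Also, Corollary 3.2 of AT requires $h_n=O(n^{-1/(d+2p+2)})$, which is incompatible with their (A11)(ii). Assumption (H3) does allow $\nu=1/(d+2p+2)$, so Corollary 3.1 covers the intended bandwidth.

**Remark 3.3** As in the definition of AT, (H4) involves only one observation from each window. Their proof of (60) applies the inequality to functions of whole windows, which is a stronger requirement.

For example, take $d=1$, $N_t=2$ and a fair random sign $\Theta$. Given $\Theta$, let the pairs $(X_{t1},X_{t2})$ be independent with density $(1+\Theta u_1u_2)/4$ on $[-1,1]^2$. Let the responses be standard normal, independent of each other and of everything else. Any choice of one observation per window is an i.i.d. sequence, so (H4) holds with $\epsilon_m=0$. However, $\operatorname{Cov}(X_{s1}X_{s2},X_{t1}X_{t2})=1/81$ for all $s\ne t$. Our proof uses (H4) only as stated.

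## 4 Proofs

The letter $C$ denotes constants that do not depend on $n$, on $t$, or on positions within windows.

Besides standard facts on weak convergence, we use only Lindeberg's theorem (Billingsley 1995, Theorem 27.2). It states that if $\xi_{n1},\dots,\xi_{nn}$ are independent and centred, with $\sum_t\mathbb E\xi_{nt}^2\to s^2$ and $\sum_t\mathbb E\big[\xi_{nt}^2\mathbf 1_{\{|\xi_{nt}|>\delta\}}\big]\to0$ for every $\delta>0$, then $\sum_t\xi_{nt}$ converges in law to $\mathcal N(0,s^2)$. The case $s=0$ is Chebyshev's inequality.

Choose $R$ such that $K$ vanishes outside the ball of radius $R$ about the origin. Let $D_t$ be the closed ball with centre $x$ and radius $Rh_t$.

A fixed observation enters the statistic of Theorem 3.1 with weight $O(n^{-1/2}h_n^{-p})$, and the averages of Sect. 4.3 with weight $O(n^{-1}h_n^{-2p-1})$. Both tend to zero. We may therefore delete finitely many windows and renumber the others, which preserves the assumptions and multiplies the normalizations by factors tending to one. So we assume that $N_t=\kappa$ for all $t$, and that all $D_t$ lie in one closed ball on which $r$ is Lipschitz.

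Since $h_t\sim ct^{-\nu}$, and $\sum_{t\le n}t^{-\nu a}\sim\theta_an^{1-\nu a}\to\infty$ when $\nu a<1$, we have

$$\frac1n\sum_{t=1}^n\Big(\frac{h_t}{h_n}\Big)^{a}c_t\longrightarrow\theta_a\,c_\infty\qquad\text{if }\nu a<1\text{ and }c_t\to c_\infty. \tag{1}$$

Conditioning on $Y$ and using (H5) gives, for every Borel function $\varphi\ge0$,

$$\mathbb E\big[\varphi(Y)\mathbf 1_{D_t}(X)\big]\le Ch_t^d\,\mathbb E\varphi(Y). \tag{2}$$

### 4.1 Two auxiliary lemmas

Call a family of real Borel functions $g_{nt}(u,y)$, $1\le t\le n$, *sparse* if there are $\eta,b>0$ and numbers $a_{nt}\ge0$ such that:

**(S1)** $|g_{nt}(u,y)|\le a_{nt}(1+|y|)\mathbf 1_{D_t}(u)$, and the numbers $\alpha_t=a_{nt}h_t^d$ satisfy $\sum_{t\le n}\alpha_t^2=O(n^{-\eta})$;

**(S2)** $g_{nt}$ is $Cn^b$-Lipschitz on $\mathbb R^d\times[-n,n]$.

Constant multiples of a sparse family are sparse. Conditioning on the responses, and using (H5) and $\mathbb EY^2<\infty$, we see that (S1) implies

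$$\mathbb E|g_{nt}(W)|\le C\alpha_t,\qquad \mathbb E\big|g_{ns}(W_{sj})\,g_{nt}(W_{t\ell})\big|\le C\alpha_s\alpha_t\quad\text{for }(s,j)\ne(t,\ell). \tag{3}$$

**Lemma 4.1** *If $(g_{nt})$ is sparse, then, uniformly over $(j_1,\dots,j_n)\in\{1,\dots,\kappa\}^n$,*

$$\mathbb E\prod_{t=1}^ne^{ig_{nt}(W_{tj_t})}-\prod_{t=1}^n\mathbb E\,e^{ig_{nt}(W)}\longrightarrow0 .$$

*Proof* Replace the argument $y$ of $g_{nt}$ by its projection onto $[-n,n]$. This changes each of the two terms by at most $2n\,\mathbb P(|Y|>n)\le2\,\mathbb EY^2/n$, and it preserves (S1). We may thus assume that $g_{nt}$ is $Cn^b$-Lipschitz everywhere.

Put $G_t=e^{ig_{nt}(W_{tj_t})}$ and $\Pi_t=G_1\cdots G_t$, with $\Pi_t=1$ for $t\le0$. Covariances are taken without complex conjugation. The difference in the statement telescopes:

$$\mathbb E\Pi_n-\prod_{t=1}^n\mathbb EG_t=\sum_{t=1}^n\operatorname{Cov}(\Pi_{t-1},G_t)\prod_{s=t+1}^n\mathbb EG_s .$$

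With $m=\lceil n^{\eta/2}\rceil$, write

$$\operatorname{Cov}(\Pi_{t-1},G_t)=\operatorname{Cov}(\Pi_{t-m},G_t)+\operatorname{Cov}(\Pi_{t-1}-\Pi_{t-m},\,G_t-1).$$

The real and imaginary parts of $\Pi_{t-m}$ and $G_t$ are bounded, $Cn^b$-Lipschitz functions of the selected observations. By (H4), the first covariance has modulus at most $Cn^{1+2b}\epsilon_m$. For the second, we have

$$|\Pi_{t-1}-\Pi_{t-m}|\le\sum_{t-m<s<t}|g_{ns}(W_{sj_s})|,\qquad |G_t-1|\le|g_{nt}(W_{tj_t})|,$$

where only indices $s\ge1$ occur. By (3), its modulus is at most $C\sum_{t-m<s<t}\alpha_s\alpha_t$. Summing over $t$, and using $|\mathbb EG_s|\le1$ and $2\alpha_s\alpha_t\le\alpha_s^2+\alpha_t^2$, we obtain

$$\Big|\mathbb E\Pi_n-\prod_{t=1}^n\mathbb EG_t\Big|\le Cn^{2+2b}\epsilon_m+Cm\sum_{t=1}^n\alpha_t^2 .$$

The first term tends to zero by (H4), and the second is $O(n^{-\eta/2})$. $\square$

**Lemma 4.2** *Let $(g_{nt})$ be sparse, with $\sum_t\mathbb Eg_{nt}(W)\to L$ and $\sum_t\mathbb Eg_{nt}(W)^2\to0$. Then $\sum_{t,j}g_{nt}(W_{tj})\to\kappa L$ in probability.*

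*Proof* For independent copies $W_t'$ of $W$, Chebyshev's inequality gives $\sum_tg_{nt}(W_t')\to L$ in probability. Fix $j$, and apply Lemma 4.1 to the real multiples of $g_{nt}$ with $j_t\equiv j$. It shows that $\sum_tg_{nt}(W_{tj})$ converges in law, hence in probability, to the constant $L$. Now sum over $j$. $\square$

### 4.2 Proof of Theorem 3.1

Fix a real vector $\lambda=(\lambda_k)_{|k|\le p}$ and put

$$z_{nt}(u,y)=\frac1\kappa\sqrt{\frac{h_n^d}{n}}\;\lambda^{\mathsf T}P\Big(\frac{u-x}{h_n}\Big)K_t(u)\,\big[y-r(u)\big],\qquad Z_{tj}=z_{nt}(W_{tj}).$$

Then $U_n=\sum_{t,j}Z_{tj}$ equals $\sqrt{nh_n^d}\,\lambda^{\mathsf T}H_n^{-1}T_n^*$. By Lévy's continuity theorem, it suffices to show that

$$\mathbb Ee^{iU_n}\to e^{-\tau^2/2},\qquad\text{where }\tau^2=\kappa^{-1}\sigma^2(x)f(x)\,\lambda^{\mathsf T}\widetilde V\lambda .$$

**Step 1: the summands.** The ratio $h_t/h_n$ is bounded below for $t\le n$. Hence $z_{nt}$ satisfies the pointwise bound in (S1) with

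$$a_{nt}=C(nh_n^d)^{-1/2}(h_t/h_n)^{p-d}.$$

By (1) and (H3),

$$\sum_ta_{nt}^2h_t^{2d}=O(h_n^d),\qquad\sum_ta_{nt}^2h_t^d=O(1),\qquad a_n^*:=\max_ta_{nt}\le\frac{C}{\sqrt{nh_n^d}}+\frac{C}{\sqrt n\,h_n^{p}}\to0. \tag{4}$$

The first relation completes (S1).

For (S2), note that $z_{nt}$ is a linear combination of the functions $v^kK(v)[y-r(u)]$, where $v=(u-x)/h_t$, with coefficients bounded by a power of $n$. Here $v^kK(v)$ is bounded and Lipschitz in $v$, and $1/h_t\le Cn$. Moreover, on $D_t$ the function $r$ agrees with a fixed bounded Lipschitz function on $\mathbb R^d$. So $(z_{nt})$ is sparse.

Conditioning on $X$ gives $\mathbb EZ_{t1}=0$. Together with (1) and (H6), it also gives

$$\sum_t\mathbb EZ_{t1}^2=\frac1{\kappa^2}\sum_{k,l}\lambda_k\lambda_l\,\frac1n\sum_t\Big(\frac{h_t}{h_n}\Big)^{|k+l|-d}\int v^{k+l}K^2(v)\,(\sigma^2f)(x+h_tv)\,dv\longrightarrow\frac{\tau^2}{\kappa}. \tag{5}$$

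Let $\chi(z)=z^2\min(|z|,1)$. By (2), (4) and dominated convergence,

$$\sum_t\mathbb E\chi(Z_{t1})\le C\,\mathbb E\Big[(1+|Y|)^2\min\big\{a_n^*(1+|Y|),1\big\}\Big]\longrightarrow0. \tag{6}$$

This implies Lindeberg's condition, because $z^2\mathbf 1_{\{|z|>\delta\}}\le\chi(z)/\delta$ for $0<\delta\le1$.

**Step 2: one observation per window.** By (5), (6) and Lindeberg's theorem, $\prod_t\mathbb Ee^{i\kappa Z_{t1}}\to e^{-\kappa\tau^2/2}$. Apply Lemma 4.1 to $(\kappa z_{nt})$, and average over the $\kappa^n$ choices of $(j_1,\dots,j_n)$. This gives

$$\mathbb E\prod_{t=1}^nF(Z_{t1},\dots,Z_{t\kappa})\longrightarrow e^{-\kappa\tau^2/2},\qquad\text{where }F(z_1,\dots,z_\kappa)=\frac1\kappa\sum_{j=1}^\kappa e^{i\kappa z_j}. \tag{7}$$

If $\kappa=1$, the theorem is proved.

**Step 3: whole windows.** Let $\psi(z)=\min(z^2,1)$ and $Q_n=\sum_{t,j}\psi(Z_{tj})$. The function $\psi$ is Lipschitz and $\psi(z)\le|z|$, so $(\psi\circ z_{nt})$ is sparse. Both $|\psi(z)-z^2|$ and $\psi(z)^2$ are at most $\chi(z)$. Hence (5), (6) and Lemma 4.2 give

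$$Q_n\to\tau^2\quad\text{in probability}. \tag{8}$$

We compare $F$ with

$$\widetilde F(z_1,\dots,z_\kappa)=\exp\Big(i\sum_jz_j-\frac{\kappa-1}2\sum_j\psi(z_j)\Big).$$

On the cube $\max_j|z_j|\le1$, Taylor's formula shows that both $F$ and $\widetilde F+\sum_{j<\ell}z_jz_\ell$ equal

$$1+i\sum_jz_j-\frac\kappa2\sum_jz_j^2+O\Big(\sum_j|z_j|^3\Big).$$

Outside the cube, $\sum_j\chi(z_j)\ge1$ and $|F-\widetilde F|\le2$. Therefore, on all of $\mathbb R^\kappa$,

$$|F-\widetilde F|\le\sum_{j<\ell}|z_jz_\ell|+C\sum_j\chi(z_j).$$

Since $|F|\le1$ and $|\widetilde F|\le1$, the corresponding products over $t$ differ by at most the sum of the differences of their factors. By (3), (4) and (6),

$$\mathbb E\Big|\prod_{t=1}^nF(Z_{t1},\dots,Z_{t\kappa})-e^{iU_n-(\kappa-1)Q_n/2}\Big|\le C\sum_ta_{nt}^2h_t^{2d}+C\sum_t\mathbb E\chi(Z_{t1})\longrightarrow0 .$$

By (8) and bounded convergence, $Q_n$ may be replaced here by $\tau^2$. Then (7) reads

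$$e^{-(\kappa-1)\tau^2/2}\;\mathbb Ee^{iU_n}\longrightarrow e^{-\kappa\tau^2/2},$$

that is, $\mathbb Ee^{iU_n}\to e^{-\tau^2/2}$. $\square$

### 4.3 Proof of Corollary 3.1

For $|k|\le2p+1$, put

$$g_{nt}(u,y)=\frac1{\kappa n}\Big(\frac{u-x}{h_n}\Big)^kK_t(u),\qquad M_{n,k}=\sum_{t,j}g_{nt}(W_{tj}).$$

The pointwise bound in (S1) holds with $a_{nt}=Cn^{-1}(h_t/h_n)^{|k|}h_t^{-d}$, and (S2) holds as in Step 1. By (1) and (H3),

$$\sum_ta_{nt}h_t^d=O(1),\qquad \max_ta_{nt}\le C\big(n^{\nu|k|-1}+n^{\nu d-1}\big)=O(n^{-\eta})$$

for some $\eta>0$. Hence $\sum_ta_{nt}^2h_t^d=O(n^{-\eta})$. This shows that the family is sparse and, by (2), that $\sum_t\mathbb Eg_{nt}(W)^2\to0$. Moreover, (1) gives

$$\kappa\sum_t\mathbb Eg_{nt}(W)=\frac1n\sum_t\Big(\frac{h_t}{h_n}\Big)^{|k|}\int v^kK(v)f(x+h_tv)\,dv\longrightarrow\theta_{|k|}\mu_kf(x).$$

By Lemma 4.2, $M_{n,k}$ converges in probability to this limit. Consequently, in probability,

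$$B_n:=H_n^{-1}S_nH_n^{-1}=(M_{n,k+l})_{|k|,|l|\le p}\to f(x)B,\qquad A_n:=(M_{n,k+l})_{|k|\le p,\,|l|=p+1}\to f(x)A. \tag{9}$$

Taylor's formula gives $r(u)=\sum_{|l|\le p+1}\beta_l(u-x)^l+\varrho(u)$, where $\omega_t:=h_t^{-p-1}\sup_{D_t}|\varrho|\to0$. Substituting this into $T_n-T_n^*$, we find

$$H_n^{-1}(T_n-S_n\beta)=H_n^{-1}T_n^*+h_n^{p+1}\big(A_nb_{p+1}+R_n\big),$$

where

$$R_n=\frac1{\kappa nh_n^{p+1}}\sum_{t,j}K_t(X_{tj})\,P\Big(\frac{X_{tj}-x}{h_n}\Big)\varrho(X_{tj}).$$

By (2) and (1), $\mathbb E\|R_n\|\le Cn^{-1}\sum_t(h_t/h_n)^{2p+1}\omega_t\to0$.

With probability tending to one, $B_n$ is invertible, and then $H_n(\widehat\beta_n-\beta)=B_n^{-1}H_n^{-1}(T_n-S_n\beta)$. In view of (9),

$$H_n(\widehat\beta_n-\beta)-h_n^{p+1}B^{-1}Ab_{p+1}=B_n^{-1}H_n^{-1}T_n^*+o_{\mathbb P}\big(h_n^{p+1}\big).$$

Finally, $\sqrt{nh_n^d}\,h_n^{p+1}=O(1)$ because $\nu\ge1/(d+2p+2)$. The result follows from Theorem 3.1, (9) and Slutsky's lemma. $\square$

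## References

Amiri A, Thiam B (2018) Regression estimation by local polynomial fitting for multivariate data streams. Stat Papers 59:813–843

Bardet JM, Doukhan P, Lang G, Ragache N (2008) Dependent Lindeberg central limit theorem and some applications. ESAIM Probab Stat 12:154–172. arXiv:math/0701872

Billingsley P (1995) Probability and measure, 3rd edn. Wiley, New York

Coulon-Prieur C, Doukhan P (2000) A triangular central limit theorem under a new weak dependence condition. Stat Probab Lett 47:61–68

Doukhan P, Louhichi S (1999) A new weak dependence condition and applications to moment inequalities. Stoch Process Appl 84:313–342

Masry E (1996) Multivariate regression estimation: local polynomial fitting for time series. Stoch Process Appl 65:81–101

McLeish DL (1974) Dependent central limit theorems and invariance principles. Ann Probab 2(4):620–628

Neumann MH (2013) A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. ESAIM Probab Stat 17:120–134

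Roussas GG, Tran LT (1992) Asymptotic normality of the recursive kernel regression estimate under dependence conditions. Ann Stat 20(1):98–120

Vilar JA, Vilar JM (2000) Recursive local polynomial regression under dependence conditions. Test 9(1):209–232
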